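# A SHORT PROOF OF THE EVIDENCE BOUNDS FOR AGENT SWARMS AT DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A worker deep in an agent swarm is observed only when all of its ancestors delegate. The depth theorem of *Training Recursive Agent Swarms at Depth* states that, for independent rollout groups with sub-Gaussian audit observations, the cost of estimating the worker's mean effect scales inversely with its exposure probability. The original proof combines a binomial Chernoff bound, a conditional tail bound, a relative-entropy calculation, and the Bretagnolle–Huber inequality. We replace these with two pointwise inequalities for one exponential variable. Their expectations give the upper bound and, for Gaussian observations and failure probability below $1/4$, the lower bound. The argument recovers the whole theorem under its original assumptions, with better constants. We also prove the same paper's every-order failure theorem in its additive finite-batch model. That proof was already a few lines long, and we do not claim to shorten it.

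## 1 INTRODUCTION

Recursive delegation lets an agent hand part of a task to a worker, which may hand part of it on again. Each handoff is a chance for the path to end, so evidence about a deep worker arrives rarely. Anonymous (2026), henceforth the *source*, quantifies this effect in its Theorem 1. We treat that depth theorem as the main theorem. The source's other main-text theorem, Theorem 2, concerns upstream updates that help separately and hurt together.

The difficulty in the depth theorem is that the number $M$ of observations is random. For the upper bound, the source first shows that $M$ is unlikely to be small and then controls the sample mean on the remaining event. For the lower bound, it starts again with an information inequality. *Can both bounds be read from one calculation, with no concentration bound for $M$ and no information inequality?*

They can. Let $S$ be the sum of the centered observations, scaled to have unit variance proxy. For $t>0$, put $W=e^{-Mt^2/2}$ and $L=We^{tS}$. At every outcome,

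$$
\mathbf 1\{S\ge Mt\}\le WL
\qquad\text{and}\qquad
W\,\mathbf 1\{S\ge0\}\le\min\{1,L\}.
$$

The first inequality bounds the failure probability of the sample mean above by a multiple of $\mathbb EW$. For Gaussian observations, $L$ is a likelihood ratio, and the second inequality bounds the error of every test below by a multiple of $\mathbb EW$. This expectation is the generating function of a binomial variable.

The contributions of this note are:

- We prove the depth theorem in full from these two inequalities, under the source's independence and sub-Gaussian assumptions (Section 4.1 and Appendix A.1).
- We recover the source's quantitative bounds and raise its worst-case lower bound by a factor of four (Appendix A.2).
- We include the finite-batch every-order theorem, with a proof of the binomial monotonicity that it needs and an example with two groups (Section 4.2 and Appendix A.4).

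## 2 RELATED WORK

**Estimation from rare observations.** The audit problem is mean estimation with missing data. For data missing completely at random, the squared-error rate $\sigma^2\log(1/\alpha)/(Nq)$ at observation probability $q$ is known. It is the baseline in Ma et al. (2024a), who study harder missingness models. Jajoo (2026) analyzes a related experiment with binary observations and exponentially rare exposure, using relative entropy for the lower bound and Hellinger affinity for the upper bound. We claim no new rate.

**Two-point lower bounds.** Reducing estimation to a test between two distributions is Le Cam's method (Tsybakov, 2009, Chapter 2). At high confidence, the test is usually analyzed through relative entropy (Bretagnolle & Huber, 1979; Ma et al., 2024b) or through Hellinger and Rényi divergences (Pensia et al., 2024; Degenne & Mathieu, 2024). We keep the reduction and change measure directly on an event where the likelihood ratio is bounded below. That device is also classical (Lai & Robbins, 1985; Tsybakov, 2009). Using symmetry to discard the linear term of a Gaussian likelihood ratio is familiar from shift inequalities for symmetric sets (Li & Shao, 2001).

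**Random sample sizes and coupling.** The upper bound uses the exponential method of Chernoff (1952). Bounds that retain the Laplace transform of a random normalizer appear in work on self-normalized martingales (Bercu & Touati, 2008). Appendix A.4 uses the standard uniform coupling of Bernoulli variables (Lindvall, 1992) and rederives the value identity in the source's Corollary 2. Our contribution is to arrange these known ideas so that one variable handles both sides of the depth theorem. None of the cited results is used as a step in the proofs.

## 3 PROBLEM SETTING

**Groups and coverage.** Fix a worker policy $c$ at depth $d$. A root group is a batch of rollouts for one task. It is *effective* if it supplies usable training data to $c$, and *exposed* if it supplies an audit observation. Write $s$ and $q$ for the two probabilities; the source calls them $s_c$ and $s_c^{\mathrm{ev}}$. They factor as

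$$
q=\rho f,\qquad s=\rho fv\nu, \tag{1}
$$

where $\rho$ is the probability of reaching $c$, and $f,v,\nu$ are the successive conditional probabilities of completion, nonzero signal, and usable tokens. Passive routing has $\rho=\prod_{h=1}^d p_h$, where $p_h$ is the conditional probability of passing from level $h-1$ to level $h$. Controlled entry starts at the parent and has $\rho=e_c\in(0,1]$. It leaves $f,v,\nu$ and the mean and variance proxy of the observations unchanged.

**Audit observations.** Among $N$ groups, let $X_n$ indicate exposure, and let $Y_n$ be the observation when $X_n=1$. Put $X=(X_1,\dots,X_N)$ and $M=\sum_nX_n$. When $M\ge1$, let $\widehat\mu$ be the average of the exposed observations. We count $M=0$ as a failure of $\widehat\mu$. An estimator is *$(\epsilon,\alpha)$-accurate* if it is within $\epsilon$ of the true mean with probability at least $1-\alpha$.

**Gaussian worlds.** As in the source, the lower bound is a worst-case statement witnessed by Gaussian observations. In the *Gaussian world $\mu$*, the exposed observations are independent $\mathcal N(\mu,\sigma^2)$ variables given all other data, including $X$ and the estimator's random seed. The law of those other data does not depend on $\mu$.

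## 4 EVIDENCE AND UPDATES IN NESTED TEAMS

### 4.1 Evidence at Depth

Consider a worker five levels down, with each handoff made half the time and every call completed. Passive routing exposes one group in $32$. Controlled entry with $e_c=1/2$ exposes one in two. The depth theorem converts these rates into sampling costs.

**Assumption 1 (Independent groups and sub-Gaussian evidence).** Root groups are independent, with rates $0<s\le q\le1$ given by Eq. (1). Given $X$, the exposed observations are independent and satisfy

$$
\mathbb E\big[e^{\lambda(Y_n-\mu)}\mid X\big]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R,
$$

where $\mu$ is their common mean and $\sigma>0$.

**Theorem 1 (Cost of training and identification).** *Under Assumption 1, the following hold for all integers $m,N\ge1$ and all $\epsilon>0$, for passive routing and for controlled entry.*

*(i) Collecting $m$ effective groups takes $m/s$ root groups in expectation.*

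*(ii) For $0<\alpha<1$, the sample mean $\widehat\mu$ is $(\epsilon,\alpha)$-accurate whenever*

$$
N\ge\frac1q\Big(1+\frac{2\sigma^2}{\epsilon^2}\Big)\log\frac2\alpha. \tag{2}
$$

*(iii) For $0<\alpha<1/4$, suppose an estimator is $(\epsilon,\alpha)$-accurate in two Gaussian worlds whose means differ by $t>2\epsilon$. Then*

$$
N\ge\frac{2\sigma^2}{q\,t^2}\log\frac1{4\alpha}. \tag{3}
$$

*In particular, accuracy in every Gaussian world requires $N\ge\kappa/q$, where $\kappa=\frac{\sigma^2}{2\epsilon^2}\log\frac1{4\alpha}$.*

Both identification bounds are proportional to $1/q$. When $\epsilon\le\sigma$ and $\alpha\le1/8$, the threshold in Eq. (2) is within an absolute constant factor of $\kappa/q$. Appendix A.1 gives the proof, and Appendix A.2 recovers the source's formulas by substitution.

**Corollary 1 (Exponential cost and critical depth).** *Under Assumption 1 and passive routing, suppose $p_h\le\bar p<1$ at every level. Collecting $m$ effective groups takes at least $m\bar p^{-d}$ root groups in expectation. For $0<\alpha<1/4$, being $(\epsilon,\alpha)$-accurate in every Gaussian world takes at least $\kappa\bar p^{-d}$ groups. A budget of $N$ groups is therefore insufficient when $d>\log(N/\kappa)/\log(1/\bar p)$.*

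In the example, take $\sigma=1$, $\epsilon=1/2$, and $\alpha=0.05$. Passive identification needs more than $100$ groups in the worst case, whereas $67$ suffice under controlled entry.

**Result 1: one exponential variable gives both evidence bounds.**

### 4.2 Joint Updates and Their Order

An upstream update can improve the team directly while making the worker harder to reach. The source models this tradeoff over two learning stages.

**Assumption 2 (Additive finite-batch model).** At coverage $x$, each of $B$ groups is independently effective with probability $x$. An update of $c$ gains $\underline G+\Delta$ if at least $m$ groups are effective and $\underline G$ otherwise, where $\Delta>0$. Call its expected gain $\mathcal G(x)$.

Upstream update $j$ has direct two-stage gain $g_j>0$. Committing a set $K$ of upstream updates changes coverage from $s$ to $s\Lambda_K$, where $\Lambda_\varnothing=1$ and $\Lambda_K\ge0$ is nonincreasing in $K$.

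A program $u$ updates $c$ and the members of $K$ in some order, after which $c$ is updated once more. If $P\subseteq K$ is the set that precedes the first update of $c$, the program has value

$$
\Gamma(u)=\sum_{j\in K}g_j+\mathcal G(s\Lambda_P)+\mathcal G(s\Lambda_K). \tag{4}
$$

Let $u_c$ be the program with $K=\varnothing$, and define the coverage cost $C(K)=\mathcal G(s)-\mathcal G(s\Lambda_K)$.

**Theorem 2 (Separate gains and joint loss).** *Under Assumption 2, suppose a finite set $J$ of upstream updates satisfies*

$$
g_j>C(\{j\})\quad\text{for every }j\in J,
\qquad
\sum_{j\in J}g_j<C(J). \tag{5}
$$

*Then each program $(c,j)$ with $j\in J$ has strictly greater value than $u_c$, and every ordering of $\{c\}\cup J$ has strictly smaller value than $u_c$.*

Two groups are enough for these conditions to hold. Take $B=2$, $m=1$, $s=1$, $\underline G=0$, $\Delta=64$, $\Lambda_K=2^{-|K|}$, and $g_1=g_2=17$. Then $\mathcal G(x)=64\,(1-(1-x)^2)$. Either update alone costs $16$ and gains $17$. Together they cost at least $36$ and gain $34$.

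**Result 2: under Eq. (5), no order repairs the joint loss.**

## 5 COMPARISON OF PROOFS

Table 1 lists what each proof of the depth theorem uses. The waiting-time calculation and the two-point reduction are common to both.

**Table 1: Ingredients of the identification bounds.**

| Step | Source, Appendices B.2 and B.2.1 | This note |
|---|---|---|
| Random count | Multiplicative Chernoff bound and a split at $Nq/2$ | Binomial generating function |
| Upper bound | Conditional tail bound, then a union bound with the count event | Expectation of the first pointwise inequality |
| Comparing worlds | Gaussian relative entropy, mixed over exposure and summed over groups | The same variable $L$ |
| Testing bound | Bretagnolle–Huber inequality, cited | Expectation of the second pointwise inequality, then Jensen's inequality |

The shortest alternative lower-bound proof we know uses Hellinger affinity. It evaluates the affinity of two Gaussians, multiplies over groups, converts affinity to testing error by Cauchy–Schwarz, and finishes by convexity. It gives a constant twice as large as the one in Eq. (3), so our constants are not optimal. Another route applies the Neyman–Pearson lemma and then needs a lower estimate for the Gaussian tail.

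Our lower bound evaluates no Gaussian integral and uses no comparison between divergences. Beyond the formula for the density, its only Gaussian fact is that a centered Gaussian is nonnegative with probability at least one half. It also reuses the variables of the upper bound. These are the senses in which it is simpler than the proofs known to us.

## 6 CONCLUSION

With independent groups and sub-Gaussian evidence, the identification bounds of the depth theorem reduce to the single expectation $\mathbb E\,e^{-Mt^2/(2\sigma^2)}$. Up to constant factors, it bounds the failure probability of the sample mean from above and the error of every test between two Gaussian worlds from below. Estimating it in each direction gives the inverse dependence on exposure, and hence the exponential cost of passive sampling when routing probabilities stay bounded away from one.

## A PROOFS

### A.1 Proof of Theorem 1

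*Proof.* The entry rule affects only the values of $s$ and $q$, so one argument covers both rules.

**Waiting time.** Each of the $m$ successive waits for an effective group has mean $\sum_{k\ge0}(1-s)^k=1/s$. This proves (i).

**Two inequalities.** Rescale so that $\sigma=1$. For $t>0$, set

$$
S=\sum_{n:X_n=1}(Y_n-\mu),\qquad W=e^{-Mt^2/2},\qquad L=We^{tS}.
$$

We have $WL=e^{t(S-Mt)}$ and $W\le1$, and $W\le L$ when $S\ge0$. Hence

$$
\mathbf 1\{S\ge Mt\}\le WL,
\qquad
W\,\mathbf 1\{S\ge0\}\le\min\{1,L\}. \tag{6}
$$

**Upper bound.** Take $t=\epsilon$ and write $x=\epsilon^2/2$. Assumption 1 gives $\mathbb E[L\mid X]\le1$, and $W$ is a function of $X$. The first inequality in Eq. (6) therefore gives $\Pr(S\ge M\epsilon)\le\mathbb EW$, and the same holds for $-S$. Every failure of $\widehat\mu$, including $M=0$, has $|S|\ge M\epsilon$. Thus

$$
\Pr(\text{failure})\le2\,\mathbb EW
=2\,(1-q+qe^{-x})^N
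\le2\exp\Big(-\frac{Nqx}{1+x}\Big),
$$

using $e^{-x}\le1/(1+x)$ and $1-y\le e^{-y}$. Under Eq. (2), the right side is at most $\alpha$. This proves (ii).

**Lower bound.** Let the two means be $\mu$ and $\mu+t$. Each exposed observation contributes a factor $e^{t(Y_n-\mu)-t^2/2}$ to the density of the second world relative to the first, so that density is $L$.

Let $A$ be the event that the estimate is below $\mu+t/2$. Since $t/2>\epsilon$, the estimator fails on $A^c$ in the first world and on $A$ in the second. Taking expectations in the first world,

$$
2\alpha\ \ge\ \mathbb E\big[\mathbf 1_{A^c}+L\mathbf 1_A\big]
\ \ge\ \mathbb E\big[W\,\mathbf 1\{S\ge0\}\big]
\ \ge\ \tfrac12\,\mathbb EW
\ \ge\ \tfrac12\,e^{-Nqt^2/2}.
$$

The second step is Eq. (6). The third holds because $S$ is symmetric about zero given $X$. The fourth is Jensen's inequality with $\mathbb EM=Nq$. Taking logarithms gives Eq. (3), and letting $t\downarrow2\epsilon$ gives $N\ge\kappa/q$. □

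### A.2 Recovering the Source's Bounds

Put $\ell=\log(4/\alpha)$.

**Sufficient sample size.** The source's Eq. (5) assumes $Nq\ge\max\{8\ell,\,4\sigma^2\ell/\epsilon^2\}$. This implies our Eq. (2), because

$$
\Big(1+\frac{2\sigma^2}{\epsilon^2}\Big)\log\frac2\alpha
\le\ell+\frac{2\sigma^2\ell}{\epsilon^2}
\le\frac{Nq}8+\frac{Nq}2\le Nq.
$$

**Confidence radius.** If $Nq\ge8\ell$, the preceding condition holds with $\epsilon=2\sigma\sqrt{\ell/(Nq)}$. Hence $|\widehat\mu-\mu|\le2\sigma\sqrt{\ell/(Nq)}$ with probability at least $1-\alpha$, which is the source's Eq. (4). Both upper bounds also hold in the degenerate case $\sigma=0$. There $\widehat\mu=\mu$ almost surely on $\{M\ge1\}$, and $\Pr(M=0)\le e^{-Nq}\le\alpha$.

**Necessary sample size.** The source compares the Gaussian worlds $\pm2\epsilon$. Setting $t=4\epsilon$ in Eq. (3) gives exactly its bound,

$$
N\ge\frac{\sigma^2}{8q\epsilon^2}\log\frac1{4\alpha}.
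$$

The worst-case bound $\kappa/q$ is four times as large. This gain comes from placing the two means closer together.

**Controlled entry.** Substituting $q=e_cf$ and $s=e_cfv\nu$ gives the controlled statements, in which the path product does not appear.

### A.3 Proof of Corollary 1

*Proof.* Equation (1) gives $s\le q\le\bar p^{\,d}$. Substitute into parts (i) and (iii) of Theorem 1, and solve $N<\kappa\bar p^{-d}$ for $d$. □

### A.4 Proof of Theorem 2

*Proof.* We may assume $1\le m\le B$, since otherwise $\mathcal G$ is constant and Eq. (5) cannot hold. Draw independent uniform variables $U_1,\dots,U_B$ on $[0,1]$, and declare group $n$ effective at coverage $x$ when $U_n\le x$. Let $T$ be the $m$th smallest of them. The update earns the extra $\Delta$ exactly when $T\le x$, so for every set $K$,

$$
C(K)=\Delta\Pr(s\Lambda_K<T\le s)\ge0. \tag{7}
$$

Subtracting $\Gamma(u_c)=2\mathcal G(s)$ from Eq. (4) gives

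$$
\Gamma(u)-\Gamma(u_c)=\sum_{j\in K}g_j-C(K)-C(P).
$$

For $u=(c,j)$, this equals $g_j-C(\{j\})>0$. For $K=J$ and any order, it is at most $\sum_{j\in J}g_j-C(J)<0$. □

**Remark 1 (Large batches).** Equation (7) also gives the source's large-batch existence claim. Let $B\to\infty$ with $m/B\to\tau\in(0,1)$ and all other parameters fixed. Since $\Pr(T\le x)=\Pr\{\mathrm{Binomial}(B,x)\ge m\}$, the weak law of large numbers gives $T\to\tau$ in probability. If $J$ is nonempty and $s\Lambda_J<\tau<s\Lambda_{\{j\}}$ for every $j\in J$, then $C(\{j\})\to0$ and $C(J)\to\Delta$. Any positive gains with $\sum_{j\in J}g_j<\Delta$ therefore satisfy Eq. (5) for all sufficiently large $B$.
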